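# Non-Adaptive 20 Questions Tracking of Multiple Moving Targets at the Optimal Resolution Decay Rate with Almost Linear-Time Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Known non-adaptive procedures that approach the resolution limit for moving targets need decoding time exponential in the number $n$ of queries. We show that, to first order, the limit can be reached in almost linear time. Consider $k$ targets with unknown initial locations and constant velocities in $[0,1]^d$, with $k$ and $d$ fixed. The noisy channel is Lipschitz in the query size and has capacity $C(k)>0$. For every $\alpha>0$ and all large $n$, we construct randomized queries and a decoder with running time $O(n^{1+\alpha})$ whose resolution $\delta$ satisfies $-2dk\log\delta\ge nC(k)-n^{2/3+\alpha}$. For every configuration of the targets and every maximal speed $v_+$, the decoder recovers the set of locations at all times with probability at least $1-1/n$. It also recovers the individual trajectories if $2^{d+1}kv_+\le1$. The leading term is optimal when the error probability vanishes and $v_+\ge e^{-o(n)}$. The proof reduces tracking to point-to-point decoding of binary linear codes, for which we use polar codes. We also give an almost linear-time procedure that recovers the location sets when velocities change at a fixed number of known times.

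## I. Introduction

In twenty questions estimation, which goes back to Rényi [2], a questioner locates a target from noisy answers to yes/no queries; see [3] for a survey. Kaspi, Shayevitz and Javidi [4] let the noise depend on the query size and studied a target moving on a circle with unknown velocity. Zhou and Hero [5] treated a target with piecewise constant velocity in the unit cube, and Zhou, Bai and Hero [6] treated several stationary targets. Sun *et al.* [1] combined the two settings. Their bounds on $-\log\delta$ have leading term $nC(k)/(2dk)$, with a penalty $nv_+/(2dk)$ on the achievability side. These papers use unstructured random queries, and their decoders search among $e^{\Theta(n)}$ candidates. Sun *et al.* ask for a low-complexity procedure that attains their benchmarks, and they suggest polar or LDPC codes.

Motion prevents a direct use of such codes. A stationary target can be made to transmit a codeword of any code, since every answer is a function of the same unknown. For a moving target, the $i$-th answer is a function of $\mathbf s+i\mathbf v$ alone, and this quantity changes with $i$. Several targets must also share one set of queries, and only the OR of their answers is observed. Fast algorithms are known for adaptive search for a stationary target [7] and for group testing with an order-optimal number of tests [8], [9]. We know of no earlier subexponential decoder that attains the optimal decay rate for a moving target, even for $k=d=1$.

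In this paper, we attain that rate with decoding time $O(n^{1+\alpha})$, for fixed $k$ and $d$ and with randomized queries. The construction has three parts.

1. We decode the binary digits of a trajectory from fine to coarse, in many segments at once. Once the finer digits are known, motion only adds a known offset. Even-numbered queries then see a linear encoding of digits of the location at time $0$, and odd-numbered queries do the same for time $1$.
2. Multiplication by a large random prime gives each target a short tag, even when targets are exponentially close. A vanishing fraction of the queries suffices to track the tags.
3. A hash of the tag decides which digits a query reads. This lets the targets be decoded separately with a vanishing loss of rate.

We also prove a matching first-order converse for vanishing error probability, and we extend the procedure to piecewise constant velocities.

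Several ingredients are borrowed. Reading a phase from fine digits to coarse ones is familiar from Kitaev's phase estimation [10]. The successive decoding uses multilevel coding [11] and the idea of distributed rate splitting [12]. Finding short signatures before decoding long codewords follows bit-mixing coding [8]. The search for tags combines an itemwise test as in [13] with coarse-to-fine splitting as in [14], and the random prime is an analogue of fingerprinting [15]. The component codes come from [16], [17].

## II. Problem Formulation

### Notation

We write $[m:n]=\{m,\dots,n\}$ and $[n]=[1:n]$. Logarithms are natural unless a base is shown. Let $\mathbb T=\mathbb R/\mathbb Z$. For a point $u$ of a torus, $\|u\|$ is the largest distance of a coordinate of $u$ from the integers. A *line* in a torus is a map $i\mapsto\theta+i\omega$, and $\omega$ is its velocity. Sign vectors $\sigma\in\{\pm1\}^d$ act coordinatewise. The capacity of a binary-input memoryless symmetric (BMS) channel $V$ is $I(V)$.

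The notation $\tilde O$ hides powers of $\log n$. Hidden constants and powers may depend on $k$, $d$, $\alpha$ and the channel, but not on $v_+$ or the targets. Operations on $O(\log n)$-bit words have unit cost. So do quantization of a response and arithmetic on likelihoods.

### A. System Model

Target $t\in[k]$ has initial location $\mathbf s_t\in[0,1]^d$ and velocity $\mathbf v_t\in[-v_+,v_+]^d$. It is reflected at the walls, as in [1]. Its location at time $i$ is $l(\mathbf s_t,\mathbf v_t,i)$, where
$$
l(\mathbf s,\mathbf v,i):=\big(2\|(s_a+iv_a)/2\|\big)_{a\in[d]}. \tag{1}
$$
Let $\mathcal X_i$ be the set of target locations at time $i$. The query at time $i\in[n]$ is a measurable set $\mathcal A_i\subseteq[0,1]^d$. Its noiseless answer is $Z_i=\mathbb 1\{\mathcal X_i\cap\mathcal A_i\ne\emptyset\}$.

### B. Query-Dependent Channel

Given the queries and the answers, the responses $Y_i$ are independent with laws $W_{|\mathcal A_i|}(\cdot|Z_i)$, where $|\mathcal A_i|$ is Lebesgue measure. We assume that, for a constant $\mu$,
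$$
\|W_p(\cdot|z)-W_{p'}(\cdot|z)\|_{\rm TV}\le\mu|p-p'|\qquad(p,p'\in[0,1],\ z\in\{0,1\}). \tag{2}
$$
This covers the binary symmetric channel of [1], and its Gaussian channel when the noise variance is bounded away from zero.

Let $C(p,k):=I(Z;Y)$, where $Z\sim\mathrm{Bern}(1-(1-p)^k)$ and $Y\sim W_p(\cdot|Z)$. Put $C(k):=\max_pC(p,k)$. We assume $C(k)>0$.

### C. Definition of Query Procedure

**Definition 1.** A randomized $(n,k,d,\delta,\varepsilon)$-non-adaptive query procedure consists of

- a random seed, independent of the targets, that determines $\mathcal A_1,\dots,\mathcal A_n$;
- a decoder that maps the seed and $Y^n$ to $k$ pairs $(\hat{\mathbf s}_t,\hat{\mathbf v}_t)\in[0,1]^d\times[-v_+,v_+]^d$.

For every configuration of the targets, with probability at least $1-\varepsilon$, the estimated location sets $\hat{\mathcal X}_i$ must satisfy
$$
\max_{i\in[0:n]}d_{\rm H}(\mathcal X_i,\hat{\mathcal X}_i)\le\delta, \tag{3}
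$$
where $d_{\rm H}$ is the Hausdorff distance in the infinity norm.

The probability includes the draw of the queries, as in the random coding analysis of [1, Algorithm 1]. The accuracy criterion of [1] is
$$
\max_{t\in[k]}\min_{t'\in[k]}\max_{i\in[0:n]}\|l(\mathbf s_t,\mathbf v_t,i)-l(\hat{\mathbf s}_{t'},\hat{\mathbf v}_{t'},i)\|_\infty\le\delta. \tag{4}
$$
We obtain (4) under a speed restriction, and some restriction is necessary. For $d=1$, two targets at rest at $0$ and $1$ give the same location sets as two targets that start there with speed $1$.

## III. Main Results

### A. Preliminary Definitions

Fix $\alpha\in(0,1/4)$ and let $n$ be large. We use the following parameters.

| Symbol | Value | Meaning |
|---|---|---|
| $K$ | $2^dk$ | number of mirrored targets |
| $R$ | the power of two in $[n^{1/3},2n^{1/3})$ | number of layers |
| $\beta$ | $\lceil2\log_2n\rceil$ | bits per layer |
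| $L$ | $\lceil n/R\rceil$ | number of digit segments |
| $T$ | $\lceil\log^2n\rceil\lceil13\log_2n\rceil$ | length of a pilot block |
| $N$ | $\lfloor(n-LT)/2\rfloor$ | code length |
| $\Lambda$ | $4^n$ | size of the random prime |
| $Q$ | $n^8$ | inverse width of a tag cell |
| $\gamma$ | $n^{-11}$ | accuracy of the tags |

The first $LT$ times are *pilot times* and the next $2N$ are *data times*.

**Stage channels.** Let $p$ be a maximizer of $C(\cdot,k)$, rounded to a multiple of $2^{-\beta}$. For $U\in\{0,1\}^\beta$ put $\chi(U):=\mathbb 1\{\sum_rU_r2^{-r}<p\}$. In the *reference experiment*, the pairs $(J_t,U_t)$, $t\in[k]$, are independent and uniform on $[R]\times\{0,1\}^\beta$, and
$$
X_t=\chi(U_t),\qquad Z=X_1\vee\dots\vee X_k,\qquad Y\sim W_p(\cdot|Z).
$$
Let $\bar Y$ be $\Pr\{Z=1|Y\}$ rounded to a multiple of $n^{-2}$. By (2) and the uniform continuity of the conditional entropy of a bit, each of the two roundings costs $O(n^{-2}\log n)$ nats. Hence $I(Z;\bar Y)\ge C(k)-1/n$.

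A *stage* is a pair $\rho=(j,r)\in[R]\times[\beta]$. Stages are ordered lexicographically. Let $X_t^{(j)}$ equal $X_t$ if $J_t<j$, and a blank symbol otherwise. On input $c\in\{0,1\}$, the channel $V_\rho$ outputs an erasure if $J_1\ne j$. Otherwise it outputs
$$
\big(c\oplus U_{1,r};\ U_{1,1},\dots,U_{1,r-1};\ X_2^{(j)},\dots,X_k^{(j)};\ \bar Y\big). \tag{5}
$$
This is a BMS channel with
$$
I(V_\rho)=R^{-1}I\big(U_{1,r};\bar Y\mid U_{1,1},\dots,U_{1,r-1},X^{(j)}_2,\dots,X_k^{(j)}\big)\le R^{-1}\log2.
$$

Put $I_m:=I(X_{m+1};\bar Y|X_1,\dots,X_m)$. By the chain rule, $\sum_\rho I(V_\rho)=\mathbb E[I_m]$ with $m=|\{t:J_t<J_1\}|$. The $J_t$ are distinct with probability at least $1-k^2/R$, and then $m$ is uniform on $[0:k-1]$. Since $\sum_mI_m=I(Z;\bar Y)$,
$$
\Big(1-\frac{k^2}R\Big)\frac{C(k)-1/n}k\le\sum_\rho I(V_\rho)\le\log2. \tag{6}
$$

**Codes.** The next lemma is proved in Appendix A.

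**Lemma 1.** Let $N\le n$, and let $V$ be a BMS channel with $n^{O(1)}$ outputs and $NI(V)\le L$. One can construct in polynomial time an $N\times\kappa$ matrix $G$ of nonnegative integers, with row sums at most $N$, such that:

1. $\kappa\log2\ge NI(V)-\tilde O(n^{2\alpha}\sqrt L)$.
2. Every $m\in\{0,1\}^\kappa$, sent over $V$ as $Gm\bmod2$, is decoded with error probability at most $n^{-4}$. Given the list of the $n_0$ unerased outputs, decoding takes time $\tilde O(n_0+n^\alpha L)$.
3. For a vector $z$ of $O(\log n)$-bit numbers, any $n_0$ entries of $Gz$ can be computed in time $\tilde O(n_0+n^\alpha L)$.

Let $G_\rho$ be this matrix for $V_\rho$, with $\kappa_\rho$ columns. Deleting columns preserves properties 2 and 3. First reduce $\kappa_\rho$ to $\lfloor NI(V_\rho)/\log2\rfloor$ if it is larger, so that $\kappa_\rho\le L$. Then delete fewer than $dL$ further columns, so that $\sum_\rho\kappa_\rho=dLH$ for an integer $H$. By (6), $LH\le n/2$ and
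$$
2dkLH\log2\ge nC(k)-\tilde O\big(L+Rn^{2\alpha}\sqrt L\big)=nC(k)-\tilde O(n^{2/3+2\alpha}). \tag{7}
$$

A *register* is a pair $(a,g)\in[d]\times[L]$. It stands for the $g$-th segment of $H$ digits of coordinate $a$. Deal the columns of all the matrices, in stage order, cyclically to the registers. Each register receives $H$ columns, at most one from each stage. If column $\nu$ is the $h$-th one dealt to $(a,g)$, put $a_\nu:=a$ and $e_\nu:=gH-h$.

**Data queries.** Draw $b$ uniformly from the primes in $[\Lambda,2\Lambda]$, and draw $\xi,\zeta$ uniformly from $[0,1)$, all independently. For $w\in\mathbb T^d$, let $\sigma(w)_a$ be $1$ if $w_a\in[0,1/2]$ and $-1$ otherwise, so that $\sigma(w)w=(\|w_a\|)_a$. Put
$$
\mathrm{cell}(w):=\big(\lfloor Q\|w_a\|+\xi\rfloor\big)_{a\in[d]}.
$$
A location $x$ has *tag* $bx/2\in\mathbb T^d$, *cell* $\mathrm{cell}(bx/2)$ and *lift* $\tilde x:=\sigma(bx/2)\,x/2\in\mathbb T^d$.

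Assign the rows of $G_\rho$ in order to the $N$ even data times, and again to the $N$ odd data times. Write $G_\rho(i,\cdot)$ for the row assigned to time $i$. Define
$$
\varphi_{\rho,i}(x):=\sum_\nu G_\rho(i,\nu)\,2^{e_\nu}\tilde x_{a_\nu}\in\mathbb T,\qquad
\Phi_{\rho,i}(x):=\lfloor2(\varphi_{\rho,i}(x)+\zeta)\rfloor\bmod2. \tag{8}
$$
At each data time, give every cell a fresh uniform *label* $(J,D)\in[R]\times\{0,1\}^\beta$, using a $(k+1)$-wise independent polynomial hash. With $(J,D)$ the label of the cell of $x$, set
$$
U^{(i)}(x):=\big(D_r\oplus\Phi_{(J,r),i}(x)\big)_{r\in[\beta]},\qquad
\mathcal A_i:=\{x:\chi(U^{(i)}(x))=1\}. \tag{9}
$$

### B. Achievability with Almost Linear-Time Decoding

> **Algorithm 1: Non-adaptive tracking by linear codes**
>
> *Query generation*
> 1. Draw $b$, $\xi$, $\zeta$ and the labels.
> 2. In pilot block $g\in[L]$, pose the queries of Lemma 3 with multipliers $(b,2^{gH})$.
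> 3. At each data time, pose the query (9).
>
> *Decoding*
>
> 4. From the pilot responses, list the possible tag trajectories and initialize their registers (Section V-B).
> 5. For each stage $\rho$ in order, decode $G_\rho$ for each listed trajectory and each parity of time. Update the registers (Section V-C).
> 6. Join the registers and select $k$ trajectories (Section V-D).
>
> If a step cannot be carried out, return arbitrary estimates.

**Theorem 1.** Fix $k$, $d$, $\alpha>0$ and a channel satisfying (2) with $C(k)>0$. For all large $n$ and every $v_+\ge0$, there is a randomized $(n,k,d,\delta,1/n)$-non-adaptive query procedure with
$$
-\log\delta\ge\frac{nC(k)-n^{2/3+\alpha}}{2dk} \tag{10}
$$
whose decoder runs in time $O(n^{1+\alpha})$. If $2^{d+1}kv_+\le1$, the estimates satisfy both (3) and (4) with probability at least $1-1/n$.

The proof is in Section V. The codes are built once, in polynomial time, from the transition probabilities of the quantized channel. The seed has $\tilde O(n)$ bits, because the uniform shifts can be drawn from a grid of mesh about $n^{-30}$ without changing the estimates below. Membership of a rational point in a query can be decided in polynomial time.

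The bound (10) has no term $nv_+$. Its remainder is larger than the $\sqrt n$ term stated in [1], so we do not claim second-order optimality. The exponent $2/3$ balances a cost of about $n/R$, from pilots and shared layers, against a cost of about $R\sqrt{n/R}$ from the codes.

### C. Converse

**Theorem 2.** Let $v_0:=\min\{v_+,1\}>0$ and $\varepsilon\in(0,1)$. Under either criterion (3) or (4), every randomized non-adaptive procedure, whatever its running time, satisfies
$$
-2dk\log\delta\le\frac{nC(k)+\log2}{1-\varepsilon}+dk\log\frac4{v_0}+2k\log k. \tag{11}
$$

The proof, in Section VI, is a Fano-type argument as in [4]. We include it to cover randomized queries and criterion (3). If $v_+\ge e^{-o(n)}$ and $1/n\le\varepsilon=o(1)$, the two theorems show that the optimal decay rate is $C(k)/(2dk)$ and that Algorithm 1 attains it.

## IV. Extension to Piecewise Constant Velocity Model

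Divide time into $B$ slots of known lengths $N_1,\dots,N_B$ with sum $n$, as in [1], [5]. At the start of each slot, every target continues from its current location with a new unknown velocity. The decoder returns $k$ pairs for each slot.

**Theorem 3.** Under the assumptions of Theorem 1, fix $B$. For all large $n$, all slot lengths and every $v_+$, there is a randomized non-adaptive procedure with decoding time $O(n^{1+\alpha})$ and
$$
-dk\log\delta\ge C(k)\min\{N_1/2,N_2,\dots,N_B\}-n^{2/3+\alpha}. \tag{12}
$$
For every configuration, (3) holds in all slots with probability at least $1-1/n$. The estimates for a slot use only the responses received by its end.

The proof is in Appendix C. The leading term is that of the achievability bound in [1, Theorem 7], without the speed penalty. We make no optimality claim for $B\ge2$.

## V. Proof of Achievability (Theorem 1)

Fix the targets. Let $\mathcal U$ be the family of the $K$ *mirrored lines* $i\mapsto\sigma(\mathbf s_t+i\mathbf v_t)/2$ in $\mathbb T^d$, where $t\in[k]$ and $\sigma\in\{\pm1\}^d$. By (1), their values at time $i$ form the set
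$$
\mathcal U(i)=\{\sigma x/2:x\in\mathcal X_i,\ \sigma\in\{\pm1\}^d\}.
$$

### A. Acquisition from the Pilot Queries

A false line can follow different targets at different times. The first lemma shows that if it does so for a short run, it does so throughout.

**Lemma 2.** There is a constant $c_K$ with the following property. Let $f_1,\dots,f_K$ be lines in a torus. If $\min_t\|f_t(i)\|\le\eta$ for $2^K$ consecutive $i\in[0:n]$, then $\min_t\|f_t(i)\|\le c_Kn\eta$ for all $i\in[0:n]$.

*Proof.* Let $\mathcal I_t$ be the set of times in the run with $\|f_t(i)\|\le\eta$, and discard the empty sets. Choose $i_t\in\mathcal I_t$. Let $q_t$ be the greatest common divisor of the differences in $\mathcal I_t$, or $n+1$ if $|\mathcal I_t|=1$.

If $|\mathcal I_t|>1$, Bézout's identity writes $q_t$ as an integer combination of these differences, with coefficients bounded in terms of $K$. So $q_t$ times the velocity of $f_t$ has norm $O(\eta)$. In both cases, $\|f_t(i)\|\le c_Kn\eta$ for all $i\in[0:n]$ with $i\equiv i_t\pmod{q_t}$.

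These at most $K$ progressions cover $2^K$ consecutive integers, so they cover $\mathbb Z$ by the theorem of Crittenden and Vanden Eynden [18]. We recall a known short proof. The function $\prod_t(1-e^{2\pi\sqrt{-1}(i-i_t)/q_t})$ is a linear combination of at most $2^K$ exponentials in $i$. It vanishes at $2^K$ consecutive integers, so it vanishes identically by the Vandermonde determinant. ∎

**Lemma 3.** Let $b,b'$ be positive integers and put $F(u):=(bu,b'u)\in\mathbb T^{2d}$. Given any $T$ consecutive times in $[n]$, there are randomized queries for these times and a decoder that lists $\tilde O(1)$ lines in $\mathbb T^{2d}$ in time $\tilde O(1)$. With probability at least $1-n^{-4}$:

(a) For each $u\in\mathcal U$, some listed line $f$ has $\|f(i)-F(u(i))\|\le\gamma$ for all $i\in[0:n]$.

(b) For each listed line $f$ and each $i\in[0:n]$, some $u\in\mathcal U(i)$ has $\|f(i)-F(u)\|\le\gamma$.

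*Proof.* By (2) and $C(k)>0$, we can fix a dyadic $p'\in(0,1)$ and an output event $E$ with the following property. For $p_0:=1-(1-p')^{2^d}$, the numbers $w_z:=W_{p_0}(E|z)$ satisfy $w_1>w_0$. Put $\theta:=(w_1-w_0)p'(1-p')^K$.

*Queries.* Divide the block into $j_1:=\lceil13\log_2n\rceil$ windows of length $\lceil\log^2n\rceil$. Only the windows $j\ge j_0:=\lceil\log_2\log n\rceil$ are used. At each time in window $j$, partition $\mathbb T^{2d}$ into cubes of side $2^{-j}$ with a fresh uniform shift. Mark each cube with probability $p'$, with fresh $2K$-wise independent marks. Query
$$
\mathcal A_i=\{x:F(\sigma x/2)\text{ lies in a marked cube for some }\sigma\}.
$$

For independent uniform $x,x'\in[0,1]^d$, the $2^{d+1}$ points $F(\sigma x/2)$, $F(\sigma x'/2)$ lie in distinct cubes except with probability $O(2^{-j})$. Indeed, the difference of any two has a coordinate with density at most $2$ on $\mathbb T$. Hence $\mathbb E|\mathcal A_i|=p_0+O(2^{-j})$ and $\mathbb E|\mathcal A_i|^2=p_0^2+O(2^{-j})$. It follows that $\mathbb E\big||\mathcal A_i|-p_0\big|=o(1)$.

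*Tests.* The *candidates* at scale $j$ are the lines whose velocity and whose position at the start of the block lie on the grid of mesh $2^{-j}T^{-2}$. The score of a candidate $f$ at time $i$ is
$$
\mathbb 1\{f(i)\text{ is marked}\}\,\big(w_1-\mathbb 1\{Y_i\in E\}\big).
$$
The candidate *passes* if its average score in window $j$ is at most $\theta2^{-K-1}$. Scores at different times are independent. By (2), the mean score is
$$
(w_1-w_0)\Pr\{f(i)\text{ is marked},\ Z_i=0\}+o(1). \tag{13}
$$
Here $Z_i=1$ exactly when a point of $F(\mathcal U(i))$ is marked.

For $u\in\mathcal U$, round the position and velocity of $F(u)$ down to the grid. The resulting candidate is within $2^{-j}/T$ of $F(u)$ throughout the block. At each time the two share a cube except with probability $O(1/T)$, so (13) is $o(1)$.

Say that $f$ is *covered* at time $i$ if $f(i)$ is within $2^{-j}$ of $F(\mathcal U(i))$. At an uncovered time, (13) is at least $\theta-o(1)$. So a candidate without $2^K$ consecutive covered times in its window has mean average score at least $\theta2^{-K}-o(1)$.

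There are $n^{O(1)}$ candidates in all. By Hoeffding's inequality, except with probability $e^{-\Omega(\log^2n)}$, all rounded true lines pass and every passing candidate has $2^K$ consecutive covered times. A line is determined by its values at two consecutive times. Therefore at most $TK^2(2T^2+1)^{4d}=\tilde O(1)$ candidates pass at each scale.

*Search.* Test all $\tilde O(1)$ candidates at scale $j_0$. At each later scale, test only the $2^{4d}$ candidates that round down to each survivor of the previous scale. Abort if the number of survivors exceeds the bound above, and otherwise output the survivors at scale $j_1$.

The rounded true lines survive, which gives (a). For (b), apply Lemma 2 to the lines $f-F(u)$, $u\in\mathcal U$, with $\eta=2^{-j_1}\le n^{-13}$. ∎

### B. From Tags to Trajectories

The next lemma, proved in Appendix B, lets us transfer approximate relations from tags back to locations.

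**Lemma 4.** For every $\Delta\in\mathbb T$ with $\|\Delta\|>1/\Lambda$, we have $\Pr\{\|b\Delta\|\le2/Q\}=O(n^{-3})$, uniformly in $\Delta$.

Consider the following events.

- $\mathcal G_1$: The implication $\|b\Delta\|\le2/Q\Rightarrow\|\Delta\|\le1/\Lambda$ holds for every difference $\Delta$ of two points of $\mathcal U(i)$, $i\in[0:n]$. It also holds for every $\Delta=u-2u'+u''$ with $u\in\mathcal U(i-1)$, $u'\in\mathcal U(i)$, $u''\in\mathcal U(i+1)$ and $i\in[n-1]$.
- $\mathcal G_2$: Properties (a) and (b) hold for all $L$ pilot blocks.
- $\mathcal G_3$: For all $i\in[0:n]$, $u\in\mathcal U(i)$ and $a\in[d]$, the number $Q\|bu_a\|+\xi$ is more than $Q\gamma$ away from the integers.
- $\mathcal G_4$: For all stages $\rho$, data times $i$ and $x\in\mathcal X_i$, we have $\|2(\varphi_{\rho,i}(x)+\zeta)\|>2n^{-8}$.

Each event fails with probability $O(n^{-2})$. For $\mathcal G_1$, apply Lemma 4 to the $O(n)$ coordinates involved. For $\mathcal G_2$, use Lemma 3. For the last two, use the uniformity of $\xi$ and $\zeta$.

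From now on, condition on $b,\xi,\zeta$ and on the pilot phase, and assume that all four events hold.

A *track* is the first $\mathbb T^d$-component of a line listed in pilot block $1$. For each track $\lambda$ and each $i\in[0:n]$, use (b) to choose $y(i)\in\mathcal U(i)$ with $\|by(i)-\lambda(i)\|\le\gamma$. These points need not belong to a single target. They nevertheless have the following four properties.

**(P1)** *We have $\|y(i)-(1-i)y(0)-iy(1)\|\le n^2/\Lambda$.*

Since $\lambda$ is a line, the second differences of $by$ have norm at most $4\gamma$. By $\mathcal G_1$, those of $y$ have norm at most $1/\Lambda$. Summing twice gives the claim.

**(P2)** *At each time, the values $\mathrm{cell}(\lambda(i))$ over all tracks are exactly the cells occupied by targets.*

This follows from (a), (b) and $\mathcal G_3$.

**(P3)** *If $x\in\mathcal X_i$ has cell $\mathrm{cell}(\lambda(i))$, then $\|\tilde x-\sigma(\lambda(i))y(i)\|\le1/\Lambda$.*

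Both points lie in $\mathcal U(i)$, and their multiples by $b$ differ by at most $1/Q+\gamma$. So $\mathcal G_1$ applies.

**(P4)** *For $\tau\in\{0,1\}$ and $g\in[L]$, the decoder can compute $2^{gH}y(\tau)$ to within $2\gamma$.*

It picks from list $g$ a line $(f',f'')$ with $\|f'(\tau)-\lambda(\tau)\|\le2\gamma$. Such a line exists by (a). By (b), its value at time $\tau$ is within $\gamma$ of $(bu,2^{gH}u)$ for some $u\in\mathcal U(\tau)$. Then $\|b(u-y(\tau))\|\le4\gamma$, so $\|u-y(\tau)\|\le1/\Lambda$. Hence $\|f''(\tau)-2^{gH}y(\tau)\|\le\gamma+2^n/\Lambda\le2\gamma$.

### C. Connection to Channel Coding

**1) Messages.** Fix a track $\lambda$, a time $\tau\in\{0,1\}$ and a register $(a,g)$. Let $z_0\in[0,1)$ be the estimate of $2^{gH}y_a(\tau)$ from (P4). Every point of $\mathbb T$ has two halves. So there are unique bits $m_1,\dots,m_H$ such that
$$
z_h:=\frac{z_{h-1}+m_h}2\qquad\text{satisfies}\qquad\|z_h-2^{gH-h}y_a(\tau)\|\le2\gamma\,2^{-h}. \tag{14}
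$$
If $\nu$ is the $h$-th column of the register, write $m^\tau_\nu:=m_h$ and $z_\nu^\tau:=z_{h-1}$. The bits $m_\nu^\tau$ over the columns of $G_\rho$ form the message $m^\tau$ of stage $\rho$. Each register occurs at most once per stage, so the earlier messages determine all the $z_\nu^\tau$ of this stage.

**2) Removing the motion.** Let $i$ be a data time, let $x$ be a target in the cell of $\lambda(i)$, and put $\sigma=\sigma(\lambda(i))$. Define
$$
\psi_i:=\frac12\sum_\nu G_\rho(i,\nu)\,\sigma_{a_\nu}\big((1-i)z_\nu^0+iz_\nu^1\big).
$$
By (P1), (P3) and (14), the following holds in $\mathbb T$:
$$
\varphi_{\rho,i}(x)=\psi_i+\frac12\sum_\nu G_\rho(i,\nu)\,\sigma_{a_\nu}\big((1-i)m_\nu^0+im_\nu^1\big)+\text{error}. \tag{15}
$$
The error is at most $n(2n\gamma+2^n\cdot2n^2/\Lambda)$. It stays below $n^{-8}$ when the $z_\nu^\tau$ in $\psi_i$ are rounded to accuracy $\gamma$, which the decoder does.

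Only the parity of the sum in (15) matters. The signs do not change it, and $(1-i)m^0_\nu+im^1_\nu\equiv m_\nu^{\,i\bmod2}\pmod2$. By $\mathcal G_4$, the error does not change the floor in (8). Therefore
$$
\Phi_{\rho,i}(x)=c_i\oplus o_i, \tag{16}
$$
where
$$
c_i:=\sum_\nu G_\rho(i,\nu)\,m_\nu^{\,i\bmod2}\bmod2,\qquad o_i:=\lfloor2(\psi_i+\zeta)\rfloor\bmod2.
$$
Along the even times, $(c_i)$ is the codeword of $m^0$. Along the odd times, it is the codeword of $m^1$. The offset $o_i$ is computable from the earlier messages. By (16) and (P2), all targets in one cell have the same vector $U^{(i)}(x)$.

**3) Query sizes.** This step holds for all values of $b,\xi,\zeta$. For fixed $x$, the vector $U^{(i)}(x)$ is uniform, so $\mathbb E|\mathcal A_i|=p$. The locations with a given cell have measure at most $2/Q$, because $\|bx_1/2\|$ is uniform on $[0,1/2]$ when $x$ is uniform. Pairwise independence of the labels then gives $\mathrm{Var}|\mathcal A_i|\le2/Q$.

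By (2), we can couple the data responses with responses from the fixed channel $W_p$, so that they all agree except with probability $n\mu\sqrt{2/Q}=O(n^{-3})$. We therefore analyze the channel $W_p$.

**4) Producing the stage channels.** By (P2), the decoder knows the $k_i\le k$ occupied cells at time $i$. In each of them, the map $(J,D)\mapsto(J,U^{(i)})$ is a bijection. So the resulting pairs are independent and uniform.

The decoder draws $k-k_i$ further independent uniform pairs $(J,U)$. If one of them has $\chi(U)=1$, it replaces the response by a fresh sample from $W_p(\cdot|1)$. It then quantizes the response as in Section III-A. The $k$ pairs and the response now follow the reference experiment, independently over time.

For a track $\lambda$, number its cell $1$ and number the other pairs by a fixed rule. Suppose that all tracks have been decoded correctly before stage $(j,r)$. By (9) and (16), the decoder then knows the whole vector $U$ of each occupied cell with $J<j$. It also knows the first $r-1$ bits of $U$ for each occupied cell with $J=j$. If the cell of $\lambda(i)$ has $J=j$, the decoder computes
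$$
D_r\oplus o_i=c_i\oplus U_{1,r}.
$$
Thus it can form the output (5). For each parity of time, it receives a codeword of $G_\rho$ through $N$ independent uses of $V_\rho$.

Under our conditioning the messages are fixed. A first decoding error must therefore be an error of the decoder of Lemma 1 on outputs formed with the correct earlier messages. A union bound over stages, tracks and parities bounds its probability by $\tilde O(R)\,n^{-4}$.

### D. Final Steps

**1) Joining the registers.** Put $\delta:=2^{-LH}$, and suppose that all messages are correct. Fix a track, $\tau$ and $a$, and let $z^{(g)}$ be the final value of register $(a,g)$.

Set $w_L:=z^{(L)}$. For $g=L-1,\dots,1$, let $w_g$ be the solution of $2^Hw_g=w_{g+1}$ in $\mathbb T$ that is nearest to $z^{(g)}$. The solutions are $2^{-H}$ apart, so (14) and induction give
$$
\|w_g-2^{(g-1)H}y_a(\tau)\|\le2\gamma\,2^{-(L-g+1)H}.
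$$
Taking $g=1$, we obtain $\hat y(0)$ and $\hat y(1)$ with error at most $2\gamma\delta$. By (P1), the line $\hat y$ through them is within $O(n\gamma\delta)$ of $y$ at all times.

**2) Selecting $k$ trajectories.** Call a track *admissible* if the velocity of $\hat y$ has norm at most $v_+/2+5\gamma\delta$. Choose $k$ admissible tracks, with repetitions allowed, whose cells include all occupied cells at every time. Such a choice exists. The track that (a) supplies for a target follows its cell by $\mathcal G_3$, and it is admissible by $\mathcal G_1$.

Clip the chosen velocities to $[-v_+/2,v_+/2]^d$, which moves each line by $O(n\gamma\delta)$. Reflect coordinates so that $\hat y(0)\in[0,1/2]^d$. Double the position and the velocity to obtain $(\hat{\mathbf s},\hat{\mathbf v})$.

Every estimated location is close to a target, since $y(i)\in\mathcal U(i)$. Every target is close to an estimated location, by (P3). So the Hausdorff error is at most some $\eta=O(n^{-10}\delta)$, which gives (3). The total failure probability is $O(n^{-2})\le1/n$.

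**3) Individual trajectories.** Suppose that $Kv_+\le1/2$, and fix the line of a target. At every time it is within $\eta/2$ of one of the $K$ mirrored estimated lines. Two times $i<i'$ in $[0:K]$ must use the same estimated line.

The difference $\omega$ of the two velocities has a real representative with $\|\omega\|_\infty\le v_+$. Hence $\|(i'-i)\omega\|_\infty\le1/2$, so this norm equals the torus norm, which is at most $\eta$. The two trajectories are therefore within $(2n+1)\eta\le\delta$ at all times. This gives (4).

**4) Running time.** The pilot phase takes time $\tilde O(L)$ and leaves $\tilde O(1)$ tracks. For each track, sort the data times by the layer $J$ of its cell. Each time is unerased in exactly $\beta$ stages, so the total number of unerased outputs is $\tilde O(n)$.

For one stage and one track, we need two decodings, two re-encodings and $2d$ products with $G_\rho$ for the offsets. All of them are needed only at unerased positions. By Lemma 1, the total cost is $\tilde O(n+Rn^\alpha L)=\tilde O(n^{1+\alpha})$.

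Each joining step prepends $H$ digits and depends only on the leading digits of $w_{g+1}$. Selection checks $\tilde O(1)$ tuples of tracks at $n+1$ times. Both take time $\tilde O(n)$ in all.

Finally, run the construction with $\alpha/3$ in place of $\alpha$. Then (7) gives (10), and the running time is $O(n^{1+\alpha})$. ∎

## VI. Proof of Converse (Theorem 2)

Draw the $k$ pairs $(\mathbf S_t,\mathbf V_t)$ independently and uniformly from $[0,1]^d\times[-v_0,v_0]^d$. Changing the sign of a coordinate of both $\mathbf S_t$ and $\mathbf V_t$ preserves (1). The locations thus have the same law as if $\mathbf S_t$ were uniform on $[-1,1]^d$, so they are uniform at each time.

Given the seed, it follows that $Z_i\sim\mathrm{Bern}(1-(1-|\mathcal A_i|)^k)$. Since the channel is memoryless,
$$
I(\mathbf S^k,\mathbf V^k;Y^n,\text{seed})\le\sum_{i\in[n]}I(Z_i;Y_i\mid\text{seed})\le nC(k).
$$

Under either criterion, success requires each target to be within $\delta$ of one of the $k$ estimated locations at times $0$ and $1$. Fix the estimates. For one target, the condition at time $0$ has probability at most $k(2\delta)^d$. Given its initial location, the condition at time $1$ has probability at most $k(2\delta/v_0)^d$.

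Estimates independent of the targets therefore succeed with probability at most $P_0:=k^{2k}(4\delta^2/v_0)^{dk}$. Data processing for relative entropy gives
$$
(1-\varepsilon)\log(1/P_0)-\log2\le nC(k),
$$
which rearranges to (11). ∎

## VII. Conclusion

For fixed $k$ and $d$, randomized non-adaptive queries attain the optimal resolution decay rate for constant-velocity targets with almost linear-time decoding. This holds at every speed for the location sets, and under $2^{d+1}kv_+\le1$ for individual trajectories. It answers the complexity question of [1] at first order.

Several questions remain. The remainder $n^{2/3+\alpha}$ falls short of the $\sqrt n$ scale of second-order analysis. The constants grow at least exponentially in $2^dk$, and we have made no attempt to obtain a practical design for small $n$. Finally, as in [1], the queries are finely fragmented sets, and it would be useful to know what survives under geometric constraints on them.

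## Appendix

### A. Proof of Lemma 1

We use the main theorem of Guruswami, Riazanov and Ye [17], in the following form.

> For every $\alpha>0$ there are a power of two $\ell$ and constants $c,N_0>0$ with the following property. For every BMS channel $V'$ and every power $N'\ge N_0$ of $\ell$, there is a binary linear code of length $N'$ that carries at least $N'I(V')-O(N'^{1/2+\alpha})$ nats. Its error probability is at most $\exp(-N'^c)$, it is decoded in time $O(N'\log N')$, and it is constructed in polynomial time. Its encoder has $\log_\ell N'$ layers of binary $\ell\times\ell$ kernels. The constants depend only on $\alpha$.

Direct sums of at most $\ell$ codes extend this to all large powers of two. The decoder can make its error probability independent of the message by flipping the outputs according to a random codeword.

Our channels have small capacity, so we first apply Arıkan's transform [16]. The repetition structure of polar codes in this regime was studied in [19]. The transform produces BMS channels $V^-$ and $V^+$ with
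$$
I(V^-)+I(V^+)=2I(V),\qquad I(V^-)\le3I(V)^2. \tag{17}
$$
To see the inequality, view $V$ as a mixture of binary symmetric channels with crossover probabilities $(1-\vartheta)/2$. Each has capacity between $\vartheta^2/2$ and $\vartheta^2\log2$. The minus transform multiplies two independent copies of $\vartheta$, so $I(V^-)\le(\mathbb E\vartheta^2)^2\log2\le3I(V)^2$.

*Construction.* Write $N$ as a sum of distinct powers of two and treat the parts separately. For each part, grow a tree of pairs $(N',V')$ by the first rule that applies.

- If $N'I(V')\le n^\alpha$, stop and use the zero code.
- If $I(V')\ge n^{-\alpha}$, stop and use the code of [17].
- Otherwise create children $(N'/2,V'^-)$ and $(N'/2,V'^+)$, and combine their codewords as $(c^-+c^+,c^+)$.

After each transform, round the posterior probabilities symmetrically to $n^{O(1)}$ values, keeping $1/2$ fixed and losing at most $n^{-2}$ in capacity. The total loss from rounding is $o(1)$ nats.

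By (17), $N'I(V')$ never increases along an edge. Along a minus edge it is multiplied by at most $\tfrac32n^{-\alpha}$. So each path has $O(1/\alpha)$ minus edges and at most $\log_2n$ edges in all. The trees therefore have $\tilde O(1)$ nodes.

*Rate.* A leaf with the zero code loses at most $n^\alpha$ nats. Any other leaf has $n^\alpha\le N'\le\min\{n,n^\alpha L\}$ and loses $O(n^{2\alpha}\sqrt L)$ nats. This proves property 1.

*Encoding.* Let $G$ be the matrix of the encoder with all additions done over the integers. Its row sums are at most $N$. An entry of $Gz$ is a sum of at most one output from each leaf encoder. Running all leaf encoders takes time $\tilde O(n^\alpha L)$, and each requested entry then takes time $\tilde O(1)$. This proves property 3.

*Decoding.* Decode successively, with the minus child first. By symmetry, when the earlier codewords are correct, the likelihood ratios passed to a child have the law of its channel, whatever the other codeword is. A union bound over the leaves gives error probability $\exp(-n^{\Omega(1)})\le n^{-4}$.

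Two erasures produce an erasure in both children, so each node has at most $n_0$ unerased positions. Partial codewords are needed only at these positions. The decoding time is thus $\tilde O(n_0+n^\alpha L)$, which proves property 2. ∎

### B. Proof of Lemma 4

Put $\eta:=2/Q$ and $q_0:=\lfloor\eta^{-1/2}\rfloor$. Let $\mathcal S$ be the set of integers $m\in[\Lambda,2\Lambda]$ with $\|m\Delta\|\le\eta$.

Suppose first that no $q\in[q_0]$ has $\|q\Delta\|\le2\eta$. Then the elements of $\mathcal S$ are more than $q_0$ apart, so $|\mathcal S|\le\Lambda/q_0+1$.

Otherwise $\Delta=a/q+\epsilon$, where $\gcd(a,q)=1$, $q\le q_0$ and $q|\epsilon|\le2\eta$. There are two cases.

- Let $|\epsilon|\le1/(4q_0\Lambda)$. Then $q\ge2$, because $\|\Delta\|>1/\Lambda$. A prime $b\in[\Lambda,2\Lambda]$ is coprime to $q$, so $\|b\Delta\|\ge1/q_0-1/(2q_0)>\eta$. Thus $\mathcal S$ contains no prime.
- Let $|\epsilon|>1/(4q_0\Lambda)$. For $m\in\mathcal S$, the number $mq\epsilon$ is within $q\eta$ of an integer. At most $\Lambda q|\epsilon|+2$ integers can occur, and each accounts for at most $2\eta/|\epsilon|+1\le4\eta/|\epsilon|$ values of $m$. Hence $|\mathcal S|\le36\Lambda q_0\eta$.

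In every case, $\mathcal S$ contains $O(\Lambda\sqrt\eta)$ primes. By Chebyshev's bound, $[\Lambda,2\Lambda]$ contains $\Omega(\Lambda/n)$ primes. The probability is therefore $O(n\sqrt\eta)=O(n^{-3})$. ∎

### C. Proof for Piecewise Constant Velocity Model (Theorem 3)

We may assume that the right side of (12) is positive, so every slot is much longer than $LT$. Define the parameters from the total length $n$, with $\alpha/3$ in place of $\alpha$. Use the same $b$ in all slots, and restart the clock in each slot.

Slot $1$ uses Algorithm 1 with code length $\lfloor(N_1-LT)/2\rfloor$. Slot $j\ge2$ uses $L+1$ pilot blocks and, for each stage, a single codeword over all its remaining times. Let $H_1$ be the smallest number of columns per register available in any slot. Delete columns so that slot $j$ has $H_j:=H_1-j+1$ columns per register. As in (7),
$$
dkLH_B\log2\ge C(k)\min\{N_1/2,N_2,\dots,N_B\}-o(n^{2/3+\alpha}).
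$$

We show by induction that every track of slot $j$ is decoded with
$$
\|\hat y(i)-y(i)\|\le n^{-9}2^{-LH_j}\qquad(i\in[0:N_j]). \tag{18}
$$
Section V proves this for $j=1$. Let $j\ge2$ and $f_0:=\lceil\log_2n\rceil$. Run the pilot blocks with $b'=1$ and with $b'=2^{f_0+gH_j}$, $g\in[L]$.

*The initial point is known.* The two adjacent slots have the same mirrored points at their common instant. So for each new track $\lambda$, some old track ends within $2\gamma$ of $\lambda(0)$. By $\mathcal G_1$ and (18), any such old track gives $y(0)$ to within $2^{-LH_{j-1}}$.

*The registers decode the velocity.* Put $\omega:=y(1)-y(0)$. Subtracting the estimates in (P4) gives $\omega$ and every $2^{f_0+gH_j}\omega$ to within $4\gamma$. Define the messages by (14), with $2^{f_0}\omega$ in place of $y(\tau)$ and $4\gamma$ in place of $2\gamma$.

At a data time $i=2^fi'$ with $i'$ odd, replace $e_\nu$ in (8) by $e_\nu+f_0-f$. We have
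$$
2^{e_\nu+f_0-f}\big(y(0)+i\omega\big)=2^{e_\nu+f_0-f}y(0)+i'\,2^{e_\nu+f_0}\omega .
$$
The first term is known to within $2^{f_0-L}\le\gamma$. Coordinate $a_\nu$ of the second term equals $i'z_\nu/2+m_\nu/2$ in $\mathbb T$, up to an error $2n\gamma$. Absorbing the known terms into $\psi_i$ gives (16), now with one message for all data times. The offsets need $O(\log n)$ products with $G_\rho$, since $f$ takes $O(\log n)$ values. The rest of Section V-C is unchanged.

Joining the registers gives $2^{f_0}\omega$ to within $4\gamma2^{-LH_j}$. The coarse estimate of $\omega$ selects the right one of the $2^{f_0}$ preimages. With (P1), this proves (18).

The selection step of Section V-D now gives (3) in every slot, with $\delta=2^{-LH_B}$. The failure probability is $O(Bn^{-2})\le1/n$, and the running time is $O(n^{1+\alpha})$. ∎
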